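# A Short Proof of the Dynamic Programming Equations for Partially Observable Stochastic Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesser and Oishi (2014a) characterize the largest probability of keeping a partially observed stochastic hybrid system safe over a finite horizon by a dynamic programming recursion on an unnormalized information state. We give a short, self-contained proof for their model, in which the kernels are Borel and the measurement noise has a positive density. The recursion returns the optimal value of both the original problem and the information state problem, and every measurable choice of maximizers is optimal for both. The proof rests on one observation: the payoff of a policy is linear in the initial distribution, so by separability of $L^1$, countably many policies suffice for all information states dominated by a given measure. No measurable selection theorem, theory of sufficient statistics, or general result on Markov decision processes is needed. The further assertion that maximizers always exist is false under the original hypotheses. We give a one-step counterexample, and prove existence when the control set is finite, or is compact with transition and observation kernels continuous in the control in total variation.

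## 1 Introduction

A basic question in safety verification is how likely a controller is to keep a stochastic system inside a prescribed set for $N$ steps. For a discrete time stochastic hybrid system (DTSHS) with a perfectly measured state, Abate et al. (2008) answer it by dynamic programming (DP) with a multiplicative cost. With noisy measurements, the controller may have to use the whole observation history, and one must find a summary of that history which loses nothing.

Ding et al. (2013) obtain such a summary by adding a binary state that records past safety, and then passing to the posterior distribution. Lesser and Oishi (2014a) keep the multiplicative cost and use an unnormalized information state, in the manner of James et al. (1994). Their main result consists of two theorems. The first says that a DP recursion solves the information state problem, and the second says that this also solves the original problem. Both approaches first construct a fully observed Markov decision process (MDP), and then draw on general theory such as that of Bertsekas and Shreve (1996).

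We reverse this order. A single backward induction shows that policies based on the information state come arbitrarily close to the best history-dependent policy, and the DP equations follow at once. The only selection made in the induction is that of the first index in a sequence which satisfies an inequality.

The ingredients have precedents. Linearity of the payoff in the initial distribution underlies the $\alpha$-vectors of Smallwood and Sondik (1973). These were carried over to continuous states by Porta et al. (2006), and to the safety problem by Lesser and Oishi (2014b,c). Removing dependence on the history one stage at a time, starting from the last, is the idea of Blackwell (1964). Countable reductions under a dominating measure are classical (Halmos and Savage, 1949), and Bouchard and Touzi (2011) use a countable covering to avoid measurable selection in continuous time. Our contribution is the argument combining these ideas. We provide 1) an elementary proof of both theorems, which also covers dynamics without a transition density, 2) a counterexample to the unconditional existence of an optimal policy asserted by Lesser and Oishi (2014a), and 3) a proof of existence under continuity in the control.

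Section 2 describes the model. Section 3 states the results and compares the argument with earlier ones. Section 4 gives the counterexample and revisits two benchmarks, and Section 5 concludes. The proofs are in the Appendix.

## 2 Discrete Time Stochastic Hybrid Systems

**Definition 1** (DTSHS). A DTSHS consists of

1. a state space $\mathcal S=X\times\mathcal Q$, where $X\subseteq\mathbb R^n$ is Borel and $\mathcal Q$ is a finite set of $N_q$ modes;
2. a nonempty compact metrizable control space $\mathcal U$;
3. a Borel stochastic kernel $\tau(ds'\mid s,u)=T_x(dx'\mid q',s,u)\,T_q(q'\mid s,u)$ on $\mathcal S$.

The initial state has law $\rho$. We do not require $\rho$ or $\tau$ to have a density.

### 2.1 Partially Observable DTSHS

At each time $k\ge1$ the controller receives $y_k=(y_k^x,y_k^q)\in\mathcal Y=\mathbb R^n\times\mathcal Q$. The two components are conditionally independent, with

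$$y_k^x=h(x_k,u_{k-1})+v_k,\qquad y_k^q\sim Q_{q_k,\cdot}(u_{k-1}).$$

Here $h$ is continuous, $Q(u)$ is a stochastic matrix that is Borel in $u$, and the $v_k$ are i.i.d. with positive density $\phi$. Put

$$\nu(dy)=\frac{\phi(y^x)\,dy^x}{N_q},\qquad \ell(y\mid s,u)=N_q\,Q_{q,y^q}(u)\,\frac{\phi(y^x-h(x,u))}{\phi(y^x)},$$

where integration against $\nu$ includes summation over $y^q$. Then $\nu$ is a probability measure and $\int\ell(y\mid s,u)\,\nu(dy)=1$. Given the past, with $s_k=s$ and $u_k=u$, the pair $(s_{k+1},y_{k+1})$ has law

$$P(ds',dy\mid s,u)=\tau(ds'\mid s,u)\,\ell(y\mid s',u)\,\nu(dy).\tag{1}$$

A policy chooses $u_k$ as a Borel function of $i_k=(y_1,\dots,y_k,u_0,\dots,u_{k-1})$. By substituting for the earlier controls, we may and do regard $u_k$ as a Borel function of the observations alone.

Let $\Pi_k$ be the set of policies for the system started at time $k$. An element $\pi\in\Pi_k$ consists of a *first control* $u_k\in\mathcal U$ and Borel maps $u_l=\mu_l(y_{k+1},\dots,y_l)$ for $k<l<N$. Fixing $y_{k+1}=y$ gives its *continuation* $\pi_y\in\Pi_{k+1}$. The set $\Pi_N$ contains only the empty policy.

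## 3 Reachability Control Problem

### 3.1 Cost Function

**Definition 2** (Problem Statement). Given a Borel set $K\subseteq\mathcal S$ and a finite horizon $N$, find the supremum over $\pi\in\Pi_0$ of

$$r_K(\pi)=\mathbb P^\pi[s_0,\dots,s_N\in K],$$

together with a policy attaining it, if there is one.

Let $\mathcal M$ be the set of finite nonnegative Borel measures on $\mathcal S$, with the $\sigma$-algebra generated by the maps $\sigma\mapsto\sigma(B)$ for Borel $B$. Write $\langle\sigma,f\rangle=\int f\,d\sigma$. For $\pi\in\Pi_k$, let $\alpha_k^\pi(s)\in[0,1]$ be the probability that $s_k,\dots,s_N\in K$ when the system starts from $s_k=s$ and follows $\pi$. For $\sigma\in\mathcal M$, set

$$J_k(\sigma,\pi)=\langle\sigma,\alpha_k^\pi\rangle,\qquad W_k(\sigma)=\sup_{\pi\in\Pi_k}J_k(\sigma,\pi).\tag{2}$$

Thus $r_K(\pi)=J_0(\rho,\pi)$, and the optimal value in Definition 2 is $W_0(\rho)$.

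We use Tonelli's theorem throughout, including the fact that integrating a nonnegative jointly measurable function against a finite kernel preserves measurability. For example, $\alpha_k^\pi(s)$ is Borel in $s$, and $\alpha_{k+1}^{\pi_y}(s)$ is Borel in $(s,y)$, because both are iterated integrals against (1).

### 3.2 Information State

Define the update

$$T_{u,y}[\sigma](B)=\int_K\sigma(ds)\int_B\tau(ds'\mid s,u)\,\ell(y\mid s',u).\tag{3}$$

Its total mass has $\nu$-integral $\sigma(K)$, and so is finite for $\nu$-almost every $y$. For the remaining $y$ we put $T_{u,y}[\sigma]=0$. The map $(\sigma,u,y)\mapsto T_{u,y}[\sigma]\in\mathcal M$ is then measurable.

For $m\in\mathcal M$, write $m\tau_u=\int m(ds)\,\tau(\cdot\mid s,u)$, and let $\ll$ denote absolute continuity. Then

$$\sigma\ll m\quad\Longrightarrow\quad T_{u,y}[\sigma]\ll m\tau_u\quad\text{for every }y.\tag{4}$$

Indeed, if $m\tau_u(B)=0$, then $\tau(B\mid s,u)=0$ for $\sigma$-almost every $s$, and (3) vanishes.

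The *information state* is given by $\sigma_0=\rho$ and $\sigma_{k+1}=T_{u_k,y_{k+1}}[\sigma_k]$. As its state spaces, take any sets $\Sigma_k\subseteq\mathcal M$, with the trace $\sigma$-algebras, such that $\rho\in\Sigma_0$ and every $T_{u,y}$ maps $\Sigma_k$ into $\Sigma_{k+1}$. The choice $\Sigma_k=\mathcal M$ is always available. If $\rho$ and $\tau$ have densities, one may take the nonnegative cone of $L^1(\mathcal S)$, as Lesser and Oishi (2014a) do. The trace $\sigma$-algebra is then the Borel $\sigma$-algebra of the $L^1$ norm.

**Remark 1.** The state $\sigma_k$ is the statistic $\eta_k(\rho,i_k)$ of that paper. Their measure $\mathbb P^\dagger$ is obtained by replacing $\ell$ with $1$ in (1). Under it the observations are i.i.d. with law $\nu$, and given $i_k$, the states $s_0,\dots,s_k$ have law $\rho(ds_0)\prod_{l<k}\tau(ds_{l+1}\mid s_l,u_l)$. Iterating (3) therefore gives, almost surely,

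$$\sigma_k(B)=\mathbb E^\dagger\Big[\mathbf 1_B(s_k)\prod_{l=0}^{k-1}\mathbf 1_K(s_l)\,\ell(y_{l+1}\mid s_{l+1},u_l)\;\Big|\;i_k\Big].$$

The proofs do not use this interpretation.

A *separated policy* $\bar\pi$ from time $k$ is a sequence of measurable maps $\bar\mu_l:\Sigma_l\to\mathcal U$, $k\le l<N$. Its value is the measurable function defined by

$$V_N^{\bar\pi}(\sigma)=\langle\sigma,\mathbf 1_K\rangle,\qquad V_k^{\bar\pi}(\sigma)=\int V_{k+1}^{\bar\pi}\big(T_{\bar\mu_k(\sigma),y}[\sigma]\big)\,\nu(dy).\tag{5}$$

The cost function of the information state problem is $\bar r_K(\bar\pi)=\mathbb E^\dagger\langle\sigma_N,\mathbf 1_K\rangle$, which equals $V_0^{\bar\pi}(\rho)$ by Tonelli's theorem.

If we run the update from $\sigma_k=\sigma$ with $u_l=\bar\mu_l(\sigma_l)$, each control becomes a Borel function of the observations. This defines the *induced policy* $\bar\pi[\sigma]\in\Pi_k$.

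**Lemma 1.** *If $k<N$, $\sigma\in\Sigma_k$, and $\pi\in\Pi_k$ has first control $u$, then*

$$J_k(\sigma,\pi)=\int J_{k+1}\big(T_{u,y}[\sigma],\pi_y\big)\,\nu(dy).\tag{6}$$

*Consequently, every separated policy satisfies $V_k^{\bar\pi}(\sigma)=J_k(\sigma,\bar\pi[\sigma])\le W_k(\sigma)$.*

### 3.3 Equivalence to a Perfect State Information Problem

The central step is an approximate converse to the last inequality.

**Lemma 2.** *For every $k\le N$, $m\in\mathcal M$ and $\epsilon>0$, there is a separated policy $\bar\pi$ from time $k$ such that*

$$V_k^{\bar\pi}(\sigma)\ge W_k(\sigma)-\epsilon\qquad\text{for all }\sigma\in\Sigma_k\text{ with }\sigma\ll m.$$

The measure $m$ is what makes the induction close. A dominated family of information states needs only countably many controls, and by (4), countably many controls lead to another dominated family. The two theorems of Lesser and Oishi follow from these lemmas, with no assumptions beyond those of Section 2.

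**Theorem 1.** *The DP equations*

$$V_N^*(\sigma)=\langle\sigma,\mathbf 1_K\rangle,\qquad V_k^*(\sigma)=\sup_{u\in\mathcal U}\int V_{k+1}^*\big(T_{u,y}[\sigma]\big)\,\nu(dy)\tag{7}$$

*are well defined, each integrand being Borel in $y$.*

*(a) For all $k$ and $\sigma\in\Sigma_k$,*

$$V_k^*(\sigma)=W_k(\sigma)=\sup_{\bar\pi}V_k^{\bar\pi}(\sigma)\in[0,\sigma(\mathcal S)].$$

*In particular, $V_0^*(\rho)=\sup_{\bar\pi}\bar r_K(\bar\pi)$, and $V_k^*(\sigma)\in[0,1]$ for normalized $\sigma$.*

*(b) Let $\bar\pi^*$ be a separated policy such that $\bar\mu_k^*(\sigma)$ attains the supremum in (7) for all $k<N$ and $\sigma\in\Sigma_k$. Then $V_k^{\bar\pi^*}=V_k^*$ for all $k$, so $\bar\pi^*$ maximizes $\bar r_K$.*

**Theorem 2.** *The two problems have the same value:*

$$\sup_{\pi\in\Pi_0}r_K(\pi)=\sup_{\bar\pi}\bar r_K(\bar\pi)=V_0^*(\rho).$$

*If $\bar\pi^*$ maximizes $\bar r_K$, as in Theorem 1(b), then the policy $\pi^*$ given by $\mu_k^*(i_k)=\bar\mu_k^*(\sigma_k)$ is optimal for Definition 2, and $r_K(\pi^*)=\bar r_K(\bar\pi^*)$.*

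Lemma 2 with $m=\rho$ always supplies an $\epsilon$-optimal separated policy. Lesser and Oishi also assert that the supremum in (7) is always attained, on the grounds that $\mathcal U$ is compact and the values are bounded. That assertion is false, as Section 4.1 shows, so some additional hypothesis is needed. Continuity in the control is enough.

**Proposition 3.** *Suppose that $u\mapsto Q(u)$ is continuous and that, for each $s$, the map $u\mapsto\tau(\cdot\mid s,u)$ is continuous in total variation. (Both conditions hold if $\mathcal U$ is finite.) Then a separated policy as in Theorem 1(b) exists.*

### 3.4 Relationship to Earlier Proofs

Lesser and Oishi (2014a) change measure on the path space, derive the recursion for a conditional expectation, and verify the definition of a sufficient statistic. They then follow the abstract DP argument of Bertsekas and Shreve (1996), through a monotonicity lemma, an $\epsilon$-optimality induction and a quoted optimality criterion. Lemmas 1 and 2 replace this whole chain. They also settle two points not argued explicitly there: nearly optimal controls can be chosen measurably in $\sigma$, and history-dependent policies cannot improve on separated ones.

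The formulation of Ding et al. (2013) relies on the general reduction of a partially observed problem to an MDP on posterior distributions. For kernels that are only Borel, the standard treatment of that MDP uses analytic sets and the Jankov–von Neumann selection theorem (Bertsekas and Shreve, 1996, Chapters 7, 8 and 10). Feinberg et al. (2016) study the same reduction under continuity assumptions.

For risk-sensitive costs, Bäuerle and Rieder (2017) already dispense with the change of measure, and their cost iteration is a counterpart of Lemma 1. They assume bounded continuous densities, and they cite MDP theory both for the sufficiency of Markov policies and for the DP equations. Lemma 2 proves those two steps directly.

The $\alpha$-function representations of Lesser and Oishi (2014b,c) are closest in form to (2). They are deduced from the DP recursion, whose validity is taken from the earlier paper. Here (2) is the definition of the optimal value, and the recursion is deduced from it.

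## 4 Case Studies

### 4.1 A System with No Optimal Policy

Take a single mode, $X=\mathbb R$, $\mathcal U=K=[0,1]$, $N=1$, $h=0$, and Gaussian $\phi$. Let $\rho$ be uniform on $K$, and let

$$\tau(\cdot\mid s,u)=p(u)\,\mathrm{Unif}[0,1]+(1-p(u))\,\mathrm{Unif}[2,3],\qquad p(u)=\begin{cases}u,&u<1,\\0,&u=1.\end{cases}$$

All hypotheses of Lesser and Oishi (2014a) hold: $\mathcal U$ is compact, $\tau$ has a bounded Borel density, $h$ is bounded and continuous, and $\phi$ and $Q$ are positive. A policy is a single control $u$, and $r_K(u)=p(u)$. The supremum is $1$, and no policy attains it.

### 4.2 Two Benchmarks

Lesser and Oishi (2014a) consider a room heating system and a skid-steered vehicle. In both, $h(x,u)=x$ is unbounded. The first has a perfectly observed mode, so $Q$ has zero entries. The second has deterministic continuous dynamics and a known initial continuous state, so its information states have no densities. These features fall outside the original hypotheses, but Section 2 permits all of them, with $\Sigma_k=\mathcal M$. Both control sets are finite, so Proposition 3 and Theorem 2 give an optimal policy in each case.

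## 5 Conclusion

For the finite horizon model of Section 2, the DP equations and the equivalence of the two control problems follow from Tonelli's theorem and the separability of $L^1$. Nearly optimal separated policies always exist, and measurable maximizers are optimal whenever they exist. Their existence can fail for Borel kernels, and it is restored by the continuity assumptions of Proposition 3. The argument depends on the observations having a likelihood with respect to a fixed measure, which is what gives (4). It does not address noiseless observation of a continuous state.

## 6 Appendix

### 6.1 Proof of Lemma 1

Splitting off the first transition (1) gives

$$\alpha_k^\pi(s)=\mathbf 1_K(s)\int\tau(ds'\mid s,u)\int\nu(dy)\,\ell(y\mid s',u)\,\alpha_{k+1}^{\pi_y}(s').\tag{8}$$

Integrate against $\sigma$ and move the $y$-integral to the outside. By (3), the result is (6).

The policy $\bar\pi[\sigma]$ has first control $u=\bar\mu_k(\sigma)$, and its continuation after $y$ is the policy induced from $T_{u,y}[\sigma]$ at time $k+1$. By (6), the functions $\sigma\mapsto J_k(\sigma,\bar\pi[\sigma])$ therefore satisfy (5), including its terminal condition. Hence they equal $V_k^{\bar\pi}$. ∎

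### 6.2 Proof of Lemma 2

We use backward induction on $k$. For $k=N$ we have $V_N^{\bar\pi}=W_N$. Let $k<N$.

*Countably many policies suffice.* The Borel $\sigma$-algebra of $\mathcal S$ is countably generated, so $L^1(m)$ and all its subsets are separable. Choose $\pi^1,\pi^2,\ldots\in\Pi_k$ such that the functions $\alpha_k^{\pi^j}$ are $L^1(m)$-dense in $\{\alpha_k^\pi:\pi\in\Pi_k\}$. Every $\alpha_k^\pi$ is then the $m$-almost everywhere limit of a sequence of these functions. By bounded convergence,

$$W_k(\sigma)=\sup_jJ_k(\sigma,\pi^j)\qquad\text{whenever }\sigma\ll m.\tag{9}$$

*Construction.* Let $u^j$ be the first control of $\pi^j$. For any $\sigma\in\Sigma_k$, let $j(\sigma)$ be the least $j$ such that

$$J_k(\sigma,\pi^j)>\sup_iJ_k(\sigma,\pi^i)-\epsilon/2.\tag{10}$$

Both sides are finite and measurable in $\sigma$, so $j(\sigma)$ exists and is measurable. Set $\bar\mu_k(\sigma)=u^{j(\sigma)}$. Obtain $\bar\mu_{k+1},\dots,\bar\mu_{N-1}$ from the induction hypothesis, applied with accuracy $\epsilon/2$ to the finite measure

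$$m'=\sum_{j\ge1}2^{-j}\,m\tau_{u^j}.$$

*Verification.* Let $\sigma\in\Sigma_k$ with $\sigma\ll m$, and put $j=j(\sigma)$. By (4), $T_{u^j,y}[\sigma]\ll m'$ for every $y$. Hence

$$\begin{aligned}
V_k^{\bar\pi}(\sigma)&=\int V_{k+1}^{\bar\pi}\big(T_{u^j,y}[\sigma]\big)\,\nu(dy)\\
&\ge\int J_{k+1}\big(T_{u^j,y}[\sigma],\pi^j_y\big)\,\nu(dy)-\epsilon/2\\
&=J_k(\sigma,\pi^j)-\epsilon/2\;\ge\;W_k(\sigma)-\epsilon.
\end{aligned}$$

The second line uses the induction hypothesis and $W_{k+1}\ge J_{k+1}(\cdot,\pi_y^j)$. The third uses (6), and then (10) and (9). ∎

### 6.3 Proof of Theorem 1

Fix $k<N$, $\sigma\in\Sigma_k$ and $u\in\mathcal U$. By (4), all the measures $T_{u,y}[\sigma]$ are dominated by $\sigma\tau_u$. For each $\epsilon>0$, Lemmas 1 and 2 therefore give a separated policy $\bar\pi$ from time $k+1$ with

$$0\le W_{k+1}\big(T_{u,y}[\sigma]\big)-V_{k+1}^{\bar\pi}\big(T_{u,y}[\sigma]\big)\le\epsilon\qquad\text{for all }y.\tag{11}$$

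Thus $y\mapsto W_{k+1}(T_{u,y}[\sigma])$ is a uniform limit of Borel functions, and is Borel. Moreover,

$$\int W_{k+1}\big(T_{u,y}[\sigma]\big)\,\nu(dy)=\sup\{J_k(\sigma,\pi):\pi\in\Pi_k\text{ has first control }u\}.\tag{12}$$

The inequality $\ge$ follows from (6). For $\le$, extend $\bar\pi$ by $\bar\mu_k\equiv u$. By Lemma 1, (5) and (11), $J_k(\sigma,\bar\pi[\sigma])$ is within $\epsilon$ of the left side.

Taking the supremum over $u$ in (12) shows that the $W_k$ satisfy (7). Since $W_N=V_N^*$, we get $W_k=V_k^*$ for all $k$. Lemma 1, together with Lemma 2 for $m=\sigma$, gives $W_k(\sigma)=\sup_{\bar\pi}V_k^{\bar\pi}(\sigma)$. The bounds follow from $0\le\alpha_k^\pi\le1$. This proves (a).

Under the hypothesis of (b), the functions $V_k^*$ satisfy the recursion (5) for $\bar\pi^*$, and so equal $V_k^{\bar\pi^*}$. ∎

### 6.4 Proof of Theorem 2

By definition, $\sup_\pi r_K(\pi)=W_0(\rho)$, so the first assertion is Theorem 1(a) at $k=0$. The policy $\pi^*$ is $\bar\pi^*[\rho]$, so Lemma 1 gives $r_K(\pi^*)=\bar r_K(\bar\pi^*)=W_0(\rho)$. ∎

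### 6.5 Proof of Proposition 3

Let $G_k(\sigma,u)$ denote the common value in (12), and let $\|\cdot\|$ be the total variation norm.

*Continuity in $u$.* Put $d(s,u,u')=\|P(\cdot\mid s,u')-P(\cdot\mid s,u)\|\le2$. This is Borel in $s$, since the norm can be computed on a countable generating algebra. By (1),

$$d(s,u,u')\le\|\tau(\cdot\mid s,u')-\tau(\cdot\mid s,u)\|+\int\tau(ds'\mid s,u)\int\big|\ell(y\mid s',u')-\ell(y\mid s',u)\big|\,\nu(dy).$$

The inner integral is at most

$$\sum_{y^q}\big|Q_{q',y^q}(u')-Q_{q',y^q}(u)\big|+\big\|\phi(\cdot-h(x',u'))-\phi(\cdot-h(x',u))\big\|_{L^1}.$$

This bound is at most $4$. It tends to zero as $u'\to u$, by continuity of $Q$, of $h$, and of translation in $L^1$. Bounded convergence and the hypothesis on $\tau$ give $d(s,u,u')\to0$.

By (8), changing the first control of a policy from $u$ to $u'$, while keeping its continuations, changes $J_k(\sigma,\cdot)$ by at most $\int d(s,u,u')\,\sigma(ds)$. By (12), the same quantity bounds $|G_k(\sigma,u')-G_k(\sigma,u)|$, and it tends to zero as $u'\to u$. Hence $G_k(\sigma,\cdot)$ is continuous.

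*Measurability in $\sigma$.* If $V_{k+1}^*$ is measurable, then so is each $G_k(\cdot,u)$, by Tonelli's theorem. So is $V_k^*$, which by continuity is their supremum over a countable dense subset of $\mathcal U$. By backward induction from $V_N^*$, all these functions are measurable.

*Selection.* Every nonempty compact metrizable space is a continuous image of the Cantor set $C\subseteq[0,1]$ (Kechris, 1995, Theorem 4.18). Fix a continuous surjection $c:C\to\mathcal U$. Let $t(\sigma)$ be the least maximizer of $t\mapsto G_k(\sigma,c(t))$, which exists by continuity and compactness. For $a\ge0$,

$$t(\sigma)\le a\iff\max_{t\in C\cap[0,a]}G_k(\sigma,c(t))=V_k^*(\sigma).$$

The maximum equals the supremum over a countable dense subset of $C\cap[0,a]$, so it is measurable in $\sigma$. Thus $\bar\mu_k^*(\sigma)=c(t(\sigma))$ is measurable and attains the supremum in (7). ∎
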